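# The Optimal Rate for Recovering a Credal Target from Bayes Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

The credal information bottleneck (CIB) of Loi et al. reconstructs the labeling laws of $m$ environments on $n$ labels by averaging Bayes decoders over a stochastic code. Their quantizer reaches expected error $\varepsilon$ at rate $m(n-1)\log(1/\varepsilon)+O(1)$. We determine how far this can be improved. If the input marginals are mutually absolutely continuous with likelihood ratios at most $\chi\in[1,\infty]$, the optimal worst-case rate is

$$\frac{m(n-1)}{2}\log\frac1\varepsilon+\frac{m-1}{2}\log\min\Big\{1+\log\chi,\ \frac1\varepsilon\Big\},$$

up to an additive constant depending only on $m$ and $n$. Under bounded shift, randomization therefore halves the worst-case rate, with no smoothness assumption. The cost of shift is doubly logarithmic in $\chi$ until it saturates. The CIB objective does not attain this optimum. For every $\alpha<m(n-1)$, we construct environments without input shift on which every encoder within one nat of the CIB minimum, at any $\beta$, needs rate $\alpha\log(1/\varepsilon)-O(1)$. Both results also hold for Hausdorff recovery of the credal set when $n\ge3$ or $m\le2$.

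## 1 Introduction

The information bottleneck (IB) (Tishby et al., 2000) compresses an input $X$ into a code $Z$ that remains informative about a label $Y$. The CIB (Loi et al., 2026) asks one code to serve $m$ environments, so that their disagreement survives compression. Each environment has its own Bayes decoder. Averaging that decoder over the randomness of the encoder gives a *readout*, and the convex hull of the readouts is the reconstructed credal set from which uncertainty is estimated.

**Key Issues.** Proposition 7 of Loi et al. bounds the expected error of this set by a multiple of $\chi m\sqrt{\mathcal D}$, where $\mathcal D$ is the credal distortion and $\chi$ bounds the likelihood ratios between input marginals. The quantizer in their Lemma 6 reaches error $\varepsilon$ at rate $d\log(1/\varepsilon)+O(1)$, where $d=m(n-1)$. Both arguments control the error of a single draw of the code. A readout is an average over draws, in which errors can cancel. *The question is how much cancellation can be guaranteed for an arbitrary source, and how much of it survives input shift.*

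**Our Approach.** We treat the readout error as the bias of a Bayes estimator. Randomizing over quantizers makes the attainable biases a convex set, so it suffices to control one test function at a time. This reduces the problem to partitioning a finite-dimensional set into few cells on which the test function and the labeling law move in nearly opposite directions.

**Technical Challenges.** *The first challenge is that the decoders cannot be chosen.* They are posterior means, so an irregular source can bias them as much as it biases a single draw. *The second challenge is that each readout is evaluated in all environments.* The resulting test functions can be as large as $\chi$, and the partition must handle all their scales together.

**Summary of Novel Contributions**

❶ For fixed $m$ and $n$, we find the optimal worst-case rate up to an additive constant, uniformly in $\varepsilon$ and $\chi$ (Theorem 2).

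❷ We construct sources on which the $\sqrt{\mathcal D}$ dependence is tight for all near-minimizers of the CIB objective. As the error vanishes, their rate exceeds the optimum by a factor that can be made at least $2-\eta$, for any $\eta>0$ (Theorem 3).

❸ We prove the same statements for the Hausdorff error of the credal set when $n\ge3$ or $m\le2$.

**Summary of Impact.** Minimizing credal distortion and recovering the credal set are different problems. For two environments and binary labels, the sizes in the benchmarks of Loi et al., the worst-case coefficient of $\log(1/\varepsilon)$ falls from $2$ to $1$ under bounded shift and to $3/2$ under unrestricted shift. Neither value can be lowered.

## 2 Related Work

**Information Bottleneck and Quantization.** Nets of the probability simplex bound the alphabet size needed for the IB (Hirche & Winter, 2020). For one environment, the worst-case information lost by the best $N$-level quantizer has order $N^{-2/(n-1)}$ (Kartowsky & Tal, 2019). The compound IB treats an uncertain joint law (Dikshtein et al., 2022). These works measure lost information. Converting the Kartowsky–Tal bound through Pinsker's inequality gives readout error of order $N^{-1/(n-1)}$, the same exponent as the quantizer of Loi et al.

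**Bias of Bayes Decoders.** A posterior mean with positive quadratic risk cannot be unbiased (see Bickel & Blackwell, 1967). For regular sources its bias can be of second order. This is classical for conjugate priors (Diaconis & Ylvisaker, 1979), and Ang et al. (2026) prove it for scalar companders with smooth densities and smooth test functions. Dual quantization (Pagès & Wilbertz, 2012) is exactly unbiased, but its reproduction points are not required to be posterior means. *Theorem 2 needs no regularity, and it evaluates each decoder under priors other than its own.*

**Information Design and Convex Geometry.** Doval & Smolin (2024) describe the convex set of state-conditional expected posterior payoffs through its supporting hyperplanes. For posterior means they arrive at the disclosure problem of Rayo & Segal (2010), whose solutions pool oppositely ordered states. Our duality step is a version of this argument with a bounded number of messages. The coordinate $p+u$ in Lemma 4 is that of Minty (1962), and displacing a point along a normal before rounding goes back to Dudley (1974). Our additions are a displacement that grows with $\log|u|$, which gives the sharp dependence on $\chi$, and the lower bounds.

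## 3 Preliminary Notions

**Credal Information Bottleneck.** Logarithms are natural. Fix $m\ge1$ and $n\ge2$, and put $r=n-1$ and $d=mr$. A *family* consists of input marginals $\mu_1,\dots,\mu_m$ on a standard Borel space $\mathcal X$ and measurable labeling laws $p_1(x),\dots,p_m(x)$ on $n$ labels. The tuple $(p_i(x))_i$ is the *credal target*. We always assume that the $\mu_i$ are mutually absolutely continuous. The family has *shift at most* $\chi\in[1,\infty]$ if $d\mu_l/d\mu_i\le\chi$ for all $i,l$.

An encoder is a Markov kernel $e(dz\mid x)$, and a subscript $i$ refers to environment $i$. Following Loi et al., set $\delta_i(e)=I_i(X;Y\mid Z)$ and

$$\mathcal R(e)=\max_i I_i(X;Z),\qquad \mathcal D(e)=\max_i\delta_i(e),\qquad F_\beta(e)=\max_i\big[I_i(X;Z)+\beta\delta_i(e)\big].$$

**Bayes Readouts.** The Bayes decoder and the readout of environment $i$ are

$$q_i(z)=\mathbb E_i[p_i(X)\mid Z=z],\qquad \hat p_i(x)=\int q_i(z)\,e(dz\mid x).$$

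Mutual absolute continuity makes them well defined almost surely in every environment. The true and reconstructed credal sets are $\mathcal C^\star(x)=\operatorname{conv}\{p_i(x)\}_i$ and $\widehat{\mathcal C}_e(x)=\operatorname{conv}\{\hat p_i(x)\}_i$.

## 4 Fundamental Limits of Credal Recovery

Section 4.1 gives the optimal rate, and Section 4.2 compares it with the CIB objective. Appendix A contains the proofs.

### 4.1 The Optimal Rate

**Definition 1** (*Recovery error and rate*). The target error and the set error of an encoder are

$$\mathcal E(e)=\max_l\mathbb E_l\max_i d_{\rm TV}\big(p_i(X),\hat p_i(X)\big),\qquad \mathcal E_H(e)=\max_l\mathbb E_l\,d_H\big(\mathcal C^\star(X),\widehat{\mathcal C}_e(X)\big),$$

where $d_H$ is the Hausdorff distance induced by total variation. The *recovery rate* $R^\star(\varepsilon,\chi)$ is the supremum, over families with shift at most $\chi$, of $\inf\{\mathcal R(e):\mathcal E(e)\le\varepsilon\}$.

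Matching mixtures with equal weights shows that $\mathcal E_H\le\mathcal E$. The set error is the quantity bounded in Proposition 7 of Loi et al.

**Theorem 2** (Optimal recovery rate). *Let*

$$\Gamma(\varepsilon,\chi)=\frac d2\log\frac1\varepsilon+\frac{m-1}2\log\min\Big\{1+\log\chi,\ \frac1\varepsilon\Big\}.$$

*There is a constant $C=C(m,n)$ such that the following hold for all $\varepsilon\in(0,1]$ and $\chi\in[1,\infty]$.*

- *(i)* ***Achievability.*** *Every family with shift at most $\chi$ has an encoder with $\mathcal E(e)\le\varepsilon$ and $\mathcal R(e)\le\Gamma(\varepsilon,\chi)+C$.*
- *(ii)* ***Converse.*** *For some family with shift at most $\chi$, every encoder with $\mathcal E(e)\le\varepsilon$ has $\mathcal R(e)\ge\Gamma(\varepsilon,\chi)-C$.*
- *(iii)* ***Deterministic encoders.*** *For some family with equal marginals, every deterministic encoder with $\mathcal E(e)\le\varepsilon$ has $\mathcal R(e)\ge d\log(1/\varepsilon)-C$.*

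*In particular, $|R^\star-\Gamma|\le C$. Part (i) also holds for $\mathcal E_H$, and so do (ii) and (iii) when $n\ge3$ or $m\le2$.*

The theorem describes the whole transition between bounded and unrestricted shift. Likelihood ratios polynomial in $1/\varepsilon$ add only $O(\log\log(1/\varepsilon))$ to the rate. If $\log\chi=\varepsilon^{-s}$ with $s\ge0$, the coefficient of $\log(1/\varepsilon)$ is

$$\frac{d+(m-1)\min\{s,1\}}2 .$$

It saturates at $(mn-1)/2$, which is strictly less than $d$ for all $m$ and $n$.

### 4.2 Suboptimality of the CIB Objective

The CIB optimizes over stochastic encoders, so it could in principle find these savings. The next result shows that it can miss almost all of them, however $\beta$ is tuned.

**Theorem 3** (CIB minimizers). *For every $\alpha\in(0,d)$ there are a family with equal marginals and constants $c,C>0$, depending only on $m,n,\alpha$, with the following property. For every $\beta>0$, every encoder with $F_\beta(e)\le\inf F_\beta+1$ satisfies*

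$$\mathcal E(e)\ge c\sqrt{\mathcal D(e)}\qquad\text{and}\qquad \mathcal R(e)\ge\alpha\log\frac1{\mathcal E(e)}-C .$$

*The same holds for $\mathcal E_H$ when $n\ge3$ or $m\le2$.*

On the same family, Theorem 2(i) reaches error $\varepsilon$ at rate $\frac d2\log(1/\varepsilon)+O(1)$. The source is a Cantor measure of dimension $\alpha$. Within each of its clusters, Bayes decoders pull the readouts inward. Canceling this pull requires codes that sometimes confuse different clusters, and the distortion term of $F_\beta$ makes such confusions too rare.

## 5 Conclusions

We determined the worst-case rate for recovering a credal target from Bayes readouts, up to a constant depending on $m$ and $n$. We also showed that optimizing the CIB objective can cost nearly twice this rate. Reaching the optimum on all sources therefore requires a different objective.

**Limitations and Future Directions.** The results concern exact readouts, as does Proposition 7 of Loi et al. Estimating a readout from finitely many draws adds sampling error, and we do not claim that one draw has error $\varepsilon$. The restriction to Bayes decoders is essential, since arbitrary decoders obtain exact readouts from one sampled label per environment. Our achievability proof is nonconstructive, and we have not optimized the additive constants. Finally, for $n=2$ and $m\ge3$ the credal set is an interval that does not determine all its generators. There we determine the rate for the credal target, but the optimal rate for the set error remains open.

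## A Proofs

### A.1 Conventions and technical background

**Conventions.** We identify the affine hull of the probability simplex isometrically with $\mathbb R^r$, with the uniform law at the origin. The simplex lies in the Euclidean unit ball, and

$$|p-q|/\sqrt2\le d_{\rm TV}(p,q)\le\tfrac{\sqrt n}2\,|p-q|.$$

The constants $c,C>0$ may change from line to line. They depend only on $m,n$ and, in Appendix A.4, on $\alpha$.

**Key identities.** We use two standard facts.

(a) *Bias as a conditional covariance.* In environment $i$, let $X'$ be a conditionally independent copy of $X$ given $Z$. For $u\in L^1(\mu_i;\mathbb R^r)$, conditioning first on $X$ and then on $Z$ gives

$$\begin{aligned}\mathbb E_i\langle u(X),p_i(X)-\hat p_i(X)\rangle&=\mathbb E_i\langle u(X),p_i(X)-q_i(Z)\rangle\\&=\tfrac12\,\mathbb E_i\langle u(X)-u(X'),\,p_i(X)-p_i(X')\rangle .\end{aligned}\tag{1}$$

(b) *A lower bound on information.* For measurable $G\ge0$, the Donsker–Varadhan inequality gives

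$$I(U;W)\ge-\mathbb E\,G(U,W)-\log\sup_w\mathbb E\exp\big(-G(U,w)\big).\tag{2}$$

### A.2 Achievability

**Lemma 4** (Nearly antimonotone cells). *Let $\sigma\in(0,1]$ and $\Lambda\in[1,\infty]$, and put $M=(7/\sigma)^r$ and $L=\min\{\Lambda,\sigma^{-2}\}$. Consider pairs $(p,u)\in\mathbb R^r\times\mathbb R^r$ with $|p|\le1$ and $|u|\le\exp\Lambda$. Call a pair light if $|u|\le1$ and heavy otherwise. The light pairs can be partitioned into at most $M$ Borel cells, and the heavy pairs into at most $3\sqrt L\,M$, so that any two pairs in one cell satisfy*

$$\langle u-u',p-p'\rangle\le4\sigma^2\big(\max\{1,|u|\}+\max\{1,|u'|\}\big).\tag{3}$$

*Proof.* Fix a $\sigma$-net of the ball of radius $3$ with at most $(1+6/\sigma)^r\le M$ points, and break ties in a fixed order.

*Light pairs.* Classify $(p,u)$ by the net point nearest to $p+u$. Within a cell,

$$\langle u-u',p-p'\rangle\le\tfrac14|(p+u)-(p'+u')|^2\le\sigma^2 .$$

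*Heavy pairs.* With the convention $t/\infty=0$, put

$$t=\log|u|,\qquad \phi=1+t/\Lambda\in[1,2],\qquad v=|u|/\phi .$$

Let $y$ be the net point nearest to $p+u/v$, and let $\rho=|y-p|$. Since $|u/v|=\phi$, we have $|\rho-\phi|\le\sigma$, and so $\rho\le3$. Split $[-\sigma,\sigma]$ into $\lceil2\sqrt L\rceil\le3\sqrt L$ intervals of length at most $\gamma=\sigma/\sqrt L$. Classify the pair by $y$ and by the interval containing $\rho-\phi$.

Take two pairs in one cell. Write $u/v=y-p+\xi$ with $|\xi|\le\sigma$. Expanding $\rho'^2=|(y-p)+(p-p')|^2$ gives

$$\langle u/v,p-p'\rangle=\tfrac12\big(\rho'^2-\rho^2-|p-p'|^2\big)+\langle\xi,p-p'\rangle\le\tfrac12\big(\rho'^2-\rho^2+\sigma^2\big).$$

Multiply by $v$, and add the corresponding inequality with the two pairs exchanged:

$$\langle u-u',p-p'\rangle\le\tfrac12(v-v')(\rho'^2-\rho^2)+\tfrac12\sigma^2(v+v').\tag{4}$$

By symmetry we may assume $h=t-t'\ge0$. The derivative of $\log v$ in $t$ is $1-1/(\Lambda+t)\in[0,1]$, so $0\le v-v'\le v\min\{1,h\}$. The common interval gives $\rho'-\rho\le\gamma-h/\Lambda$. As $\rho+\rho'\le6$, the first term on the right of (4) is at most

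$$3v\min\{1,h\}\,(\gamma-h/\Lambda)_+\le3v\min\{\gamma,\ \Lambda\gamma^2/4\}\le3v\sigma^2 .$$

The last step uses $\gamma=\sigma^2$ when $L=\sigma^{-2}$, and $\Lambda\gamma^2=\sigma^2$ when $L=\Lambda$. Since $v\le|u|$ and $v'\le|u'|$, inequality (3) follows. □

*Proof of Theorem 2(i).* Let $f_l$ be the density of $\mu_l$ with respect to $\sum_j\mu_j$, and let $\nu$ be the measure with density $\max_lf_l$. Then $\nu\ge\mu_l$ for all $l$, and $\nu(\mathcal X)\le m$. Outside a common null set, the weights $w_i=d\nu/d\mu_i$ are finite, lie in $[1,\chi]$, and satisfy $\min_iw_i=1$.

Use Lemma 4 with $\sigma^2=\varepsilon/(3m^2\sqrt n)$ and $\Lambda=1+\log\chi$, and put

$$N=mM\big(4\sqrt L\,M\big)^{m-1}.$$

Since $L\le3m^2\sqrt n\,\min\{\Lambda,1/\varepsilon\}$, we have $\log N\le\Gamma(\varepsilon,\chi)+C$.

*Convexity.* Consider codes $Z=(J,Q_J(X))$, where $J$ is finite-valued and independent of $X$, and each $Q_j$ is a deterministic quantizer with at most $N$ values. Every such code has rate at most $\log N$ in every environment. Its bias $b=(p_i-\hat p_i)_i$ belongs to $L^1(\nu;\mathbb R^r)^m$, with norm $\|b\|=\sum_i\int|b_i|\,d\nu$, and $\mathcal E\le\frac{\sqrt n}2\|b\|$.

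Given $J=j$, the Bayes decoders are those of $Q_j$. Hence $b$ is the average of the biases of the $Q_j$, and the set $\mathcal B$ of attainable biases is convex. By the Hahn–Banach theorem,

$$\inf_{b\in\mathcal B}\|b\|=\sup_{\theta}\ \inf_{b\in\mathcal B}\ \sum_i\int\langle\theta_i,b_i\rangle\,d\nu,\tag{5}$$

where the supremum is over measurable $\theta_i:\mathcal X\to\mathbb R^r$ with $|\theta_i|\le1$.

*One test function.* Fix $\theta$ and let $u_i=w_i\theta_i$. Let $Q(x)$ list the cells of the $m$ pairs $(p_i(x),u_i(x))$. At least one pair is light, because $\min_iw_i=1$. Each of the others has at most $4\sqrt L\,M$ possible cells, so $Q$ takes at most $N$ values.

Two inputs with the same code lie in the same cells. Since $\max\{1,|u_i|\}\le w_i$, equations (1) and (3) show that the bias of $Q$ satisfies

$$\int\langle\theta_i,b_i\rangle\,d\nu=\mathbb E_i\langle u_i,p_i-\hat p_i\rangle\le4\sigma^2\,\mathbb E_iw_i\le4m\sigma^2 .$$

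Thus (5) is at most $4m^2\sigma^2$. Some code therefore has $\|b\|\le6m^2\sigma^2$, which gives $\mathcal E\le\varepsilon$. □

### A.3 The converse

All our examples use the same labeling laws. Say that *(H) holds* if $n\ge3$ or $m\le2$. Choose unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^r$, distinct if (H) holds. If (H) holds and $m\ge2$, put $\zeta=\frac14\min_{i\ne j}(1-\langle\omega_i,\omega_j\rangle)\in(0,\frac12]$. Otherwise put $\zeta=\frac12$. On $\mathcal X=([1,2]^r)^m$, with $x=(x_1,\dots,x_m)$, define

$$p_i(x)=\frac{\omega_i}{4n}+a\,x_i,\qquad a=\frac{\zeta}{8n\sqrt r}.\tag{6}$$

Every label then has probability at least $1/(2n)$. Write $s_i(z)=\mathbb E_i[X_i\mid Z=z]$ and $\hat x_i(x)=\int s_i(z)\,e(dz\mid x)$. Both take values in $[1,2]^r$, and $p_i-\hat p_i=a(x_i-\hat x_i)$.

Below, $\mathcal E_*$ denotes either $\mathcal E$ or, when (H) holds, $\mathcal E_H$.

**Lemma 5** (Reduction to coordinate bias). *For the laws (6), any mutually absolutely continuous marginals and any encoder, $\mathbb E_1|X_i-\hat x_i(X)|\le C\,\mathcal E_*(e)$ for every $i$.*

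*Proof.* For $\mathcal E$ this is immediate. Assume (H), and let $|\theta-\omega_i|\le\zeta$. For $j\ne i$ and $y,y'\in[1,2]^r$,

$$\Big\langle\theta,\ \frac{\omega_i-\omega_j}{4n}+a(y-y')\Big\rangle\ge\frac{2\zeta}{4n}-2a\sqrt r>0 .$$

So $\langle\theta,\cdot\rangle$ is maximized over $\mathcal C^\star(x)$ at $p_i(x)$, and over $\widehat{\mathcal C}_e(x)$ at $\hat p_i(x)$. The two maxima differ by at most $\sqrt2\,|\theta|\,d_H\le2\sqrt2\,d_H$. Apply this to $\theta=\omega_i\pm\zeta\psi$, where $\psi$ is a unit vector parallel to $p_i-\hat p_i$, and subtract. This gives $\zeta|p_i-\hat p_i|\le2\sqrt2\,d_H$. Now take expectations. □

*Proof of Theorem 2(ii).* Let $V(y)=|y|^2/2$ and

$$\kappa=\min\Big\{\frac{\log\chi}{3r},\ \frac1\varepsilon\Big\}.$$

Take $\mu_1$ uniform on $\mathcal X$, and $\mu_i(dx)\propto\exp(-\kappa V(x_i))\,dx$ for $i\ge2$. The function $V$ varies by $3r/2$ on $[1,2]^r$, so all densities lie between $\exp(-3r\kappa/2)$ and $\exp(3r\kappa/2)$. The shift is therefore at most $\chi$.

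Suppose $\mathcal E_*(e)\le\varepsilon$. Lemma 5 and the identity $\langle y,y-s\rangle=\frac12|y-s|^2+V(y)-V(s)$ give

$$\tfrac12\mathbb E_1|X_i-s_i(Z)|^2+\mathbb E_1\big[V(X_i)-V(s_i(Z))\big]=\mathbb E_1\langle X_i,X_i-\hat x_i(X)\rangle\le C\varepsilon.\tag{7}$$

*The second term is nonnegative.* For $i=1$ or $\kappa=0$ this is Jensen's inequality. Otherwise, put

$$\tau(y,z)=\kappa V(y)+\log\mathbb E_1\big[\exp(-\kappa V(X_i))\mid Z=z\big].$$

By Bayes' rule, the posterior of environment $i$ has density $\exp(-\tau(x_i,z))$ with respect to that of environment 1. Hence $\mathbb E_i[\tau(X_i,z)\mid Z=z]$ is minus a Kullback–Leibler divergence. Convexity of $\tau(\cdot,z)$ then gives $\tau(s_i(z),z)\le0$, and so

$$V(y)-V(s_i(z))\ge\tau(y,z)/\kappa .$$

Let $\Psi(t)=\exp(-t)-1+t\ge0$. Since $\mathbb E_1\exp(-\tau(X_i,Z))=1$, we obtain

$$\mathbb E_1\big[V(X_i)-V(s_i(Z))\big]\ge\frac1\kappa\,\mathbb E_1\Psi\big(\tau(X_i,Z)\big)\ge0.\tag{8}$$

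*Information in every direction.* By (7), the function $G_0(y,z)=|y-s_i(z)|^2/(2\varepsilon)$ satisfies $\mathbb E_1G_0(X_i,Z)\le C$. Also $\int\exp(-G_0(y,z))\,dy\le(2\pi\varepsilon)^{r/2}$. So (2) gives, for every $i$,

$$I_1(X_i;Z)\ge\frac r2\log\frac1\varepsilon-C.\tag{9}$$

*Extra information in the radial direction.* Let $i\ge2$ and $\kappa\ge1$, and put $\eta=\kappa\varepsilon\le1$. By (7) and (8), the function $G=G_0+\Psi(\tau)/\eta$ also has expectation at most $C$.

We have $\Psi(t)\ge\frac13\min\{t^2,|t|\}$. This follows from Taylor's theorem for $t\le1$ and from convexity for $t\ge1$. Hence

$$\int_{\mathbb R}\exp(-\Psi(t)/\eta)\,dt\le\sqrt{3\pi\eta}+6\eta\le10\sqrt\eta .$$

To integrate $\exp(-G(\cdot,z))$ over $[1,2]^r$, drop the Gaussian factor in the first coordinate and integrate that coordinate first. The derivative of $\tau$ in that coordinate is at least $\kappa$, so this integral is at most $10\sqrt\eta/\kappa=10\sqrt{\varepsilon/\kappa}$. The other coordinates contribute at most $(2\pi\varepsilon)^{(r-1)/2}$. By (2),

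$$I_1(X_i;Z)\ge\frac r2\log\frac1\varepsilon+\frac12\log\kappa-C.\tag{10}$$

*Summation.* The blocks $X_i$ are independent under $\mu_1$, so (9) and (10) give

$$\mathcal R(e)\ge I_1(X;Z)\ge\sum_iI_1(X_i;Z)\ge\frac d2\log\frac1\varepsilon+\frac{m-1}2\log\max\{1,\kappa\}-C .$$

Finally, $\min\{1+\log\chi,1/\varepsilon\}\le(1+3r)\max\{1,\kappa\}$, which proves the claim. □

*Proof of Theorem 2(iii).* Use (6) with all marginals uniform. A deterministic encoder has $\hat x_i(X)=s_i(Z)$. By Lemma 5, $G(y,z)=|y-s_i(z)|/\varepsilon$ has expectation at most $C$, while $\int\exp(-G(y,z))\,dy\le C\varepsilon^r$. Apply (2) and sum over the independent blocks. □

### A.4 Minimizers of the CIB objective

*Proof of Theorem 3.* Put $\lambda=2^{-d/\alpha}<\frac12$ and $g=1-2\lambda$. Use the laws (6) with a common marginal $\mu$, under which the $d$ coordinates are independent copies of

$$1+(1-\lambda)\sum_{j\ge0}B_j\lambda^j,$$

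where the $B_j$ are independent fair bits. Fixing the first $k$ bits of each coordinate gives the *level-$k$ cubes*. They have side $\lambda^k$ and mass $\lambda^{\alpha k}$, and they lie at least $g\lambda^k$ apart. Every ball of radius $t$ therefore has mass at most $Ct^\alpha$. Integrating over radii gives

$$\sup_y\int\exp(-|x-y|/h)\,\mu(dx)\le Ch^\alpha\qquad(h>0).\tag{11}$$

The marginals agree, so $F_\beta=\mathcal R+\beta\mathcal D$, and all environments have the same posterior of $X$. Let $e$ satisfy the hypothesis of the theorem. Its rate is finite, because a constant encoder has $F_\beta\le\beta\log n$. Let $X'$ be a conditionally independent copy of $X$ given $Z$, and put $S=|X-X'|$.

*Step 1: three inequalities.* Apply (2) to $(X,X')$ with $G=S/h$. Together with (11) and data processing, this gives $\mathcal R(e)\ge-\mathbb ES/h-\alpha\log h-C$ for all $h>0$. Thus $\mathbb ES>0$, and the choice $h=\mathbb ES$ yields

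$$\mathcal R(e)\ge\alpha\log(1/\mathbb ES)-C.\tag{12}$$

Since $\delta_i=\mathbb E\,D_{\rm KL}(p_i(X)\,\|\,q_i(Z))$, Pinsker's inequality gives

$$\mathbb ES^2=2\sum_i\mathbb E|X_i-s_i(Z)|^2\le C\,\mathcal D(e).\tag{13}$$

For bounded $u:\mathcal X\to\mathbb R^d$, summing (1) over the blocks and using Lemma 5 gives

$$\mathbb E\langle u(X)-u(X'),X-X'\rangle\le C\,\sup|u|\cdot\mathcal E_*(e).\tag{14}$$

*Step 2: the code has a single scale.* Let $\beta\ge1$ and $\ell=\beta^{-1/2}$. Consider the encoder that reports the level-$k$ cube, where $\lambda^k\le\ell<\lambda^{k-1}$. Its rate is at most $\alpha\log(1/\ell)+C$. Its distortion is at most $C\ell^2$, because $D_{\rm KL}(p\|q)\le2n|p-q|^2$ when all entries of $q$ are at least $1/(2n)$. Hence

$$\mathcal R(e)+\mathcal D(e)/\ell^2\le\alpha\log(1/\ell)+C.\tag{15}$$

Put $W=S/\ell$. Inequalities (12), (13) and (15) imply

$$c\,\mathbb EW^2-\alpha\log\mathbb EW\le C .$$

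Using $\mathbb EW\le(\mathbb EW^2)^{1/2}$, we first get $\mathbb EW^2\le C$. The same inequality also gives $\mathbb EW\ge c$. Returning to (12) and (15),

$$\mathcal R(e)\ge\alpha\log(1/\ell)-C,\qquad \mathcal D(e)\le C\ell^2.\tag{16}$$

Since $\mathbb E[W;W>A]\le\mathbb EW^2/A$, a large enough constant $A$ gives $\mathbb E[W;W\le A]\ge\frac12\mathbb EW$. By Cauchy–Schwarz, there is a constant $c_0>0$ with

$$\mathbb E[S^2;\,S\le A\ell]\ge c_0\ell^2.\tag{17}$$

*Step 3: some nearby level is rarely crossed.* Define

$$T_k=\sqrt d\,\lambda^k\,\mathbb E[S;\,S\ge g\lambda^k].$$

Summing the geometric series inside the expectation gives, for a constant $C_1$,

$$\sum_{k\ge0}T_k\le\frac{\sqrt d}{g(1-\lambda)}\,\mathbb ES^2\le C_1\ell^2 .$$

Let $K=\lceil2C_1/c_0\rceil$, and choose a constant $\beta_0\ge1$ such that $\beta\ge\beta_0$ implies $A\ell<g\lambda^K$. For such $\beta$, at least $K$ levels $k\ge0$ satisfy $g\lambda^k>A\ell$. Among the $K$ largest of them, one satisfies

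$$T_k\le\tfrac12c_0\ell^2,\qquad A\ell<g\lambda^k\le A\ell\lambda^{-K}.\tag{18}$$

*Step 4: the bias does not cancel.* For this $k$, let $u(x)\in[0,\lambda^k]^d$ be $x$ minus the lowest corner of its level-$k$ cube, with $u=0$ outside these cubes. If $S<g\lambda^k$, then $X$ and $X'$ share a cube, and the inner product in (14) equals $S^2$. Otherwise it is at least $-\sqrt d\,\lambda^kS$.

By (17) and (18), the left side of (14) is at least $c_0\ell^2/2$, while $\sup|u|\le C\ell$. Thus $\mathcal E_*(e)\ge c\ell$. Together with (16), this proves both claims for $\beta\ge\beta_0$.

*Step 5: small $\beta$.* If $\beta<\beta_0$, comparison with a constant encoder gives $\mathcal R(e)\le\beta_0\log n+1$. Then (12) gives $\mathbb ES\ge c$, and (14) with $u(x)=x$ gives $\mathcal E_*(e)\ge c$. Since $\mathcal D(e)\le\log n$ and $\mathcal R(e)\ge0$, both claims hold after adjusting the constants. □
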